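\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}{Definition}

\title{The Approximation Threshold for Minimizing Strong Envy\\ in Graph Orientations of Chores}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a graph of chores, the vertices are agents and each edge is a chore that must go to one of its endpoints. Hsu and King (2025) showed that one can decide in polynomial time whether such a graph has an EFX$_0$ orientation. When it has none, one would like an orientation whose largest strong envy is as small as possible. We determine the approximability of this problem on graphs without parallel edges. We identify a combinatorial constant $\rho^*$, with $2.29<1+\sqrt{5/3}\le\rho^*\le 5/2$, that is the exact threshold. For every $\varepsilon>0$, there is a deterministic polynomial-time $(\rho^*+\varepsilon)$-approximation for additive costs and, given the usual oracles, for monotone submodular and XOS costs. Every ratio below $\rho^*$ is NP-hard to achieve, even for additive costs on which the endpoints of each edge agree. For subadditive costs, every constant ratio is NP-hard to achieve. We also show that, for additive costs, the corresponding problem for EF1 has a $2$-approximation, and that for ratios below $2$ it is equivalent to makespan minimization on unrelated machines.
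\end{abstract}

\section{Introduction}

Suppose that indivisible chores must be shared among agents, and that each chore can be performed by at most two of them. For example, a stretch of railway may have to be maintained by one of the two towns that it joins. Following Christodoulou et al.~\cite{CFKS}, we draw the agents as vertices and the chores as edges. A feasible allocation is then an \emph{orientation} of the resulting graph.

Envy cannot always be avoided, so the standard fairness criteria let an agent disregard one of her own chores before comparing herself with another agent. Her envy must disappear upon disregarding
\begin{itemize}
\item some chore, in the case of EF1;
\item any chore of positive cost, in the case of EFX$_-$; and
\item any chore at all, in the case of EFX$_0$.
\end{itemize}

For goods, it is NP-complete to decide whether an EFX orientation exists \cite{CFKS}. Zhou et al.~\cite{Zhou} conjectured the same for EFX$_0$ orientations of chores. Hsu and King~\cite{HK} instead gave a polynomial-time algorithm, by a reduction to \textsc{2SAT}.

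Their characterization also shows how restrictive exact fairness is. If all chores have positive cost and there are more edges than vertices, then not even an EF1 orientation exists. The chores still have to be assigned, which raises the question studied here: \emph{how close to the fairest orientation can one get in polynomial time?} We measure an orientation by its \emph{violation}, the largest envy that remains after a chore is disregarded. For goods, no approximation ratio is achievable for the EFX violation unless $\mathrm P=\mathrm{NP}$, since it is hard to tell whether the optimum is zero. The theorem of Hsu and King removes this obstacle for chores.

\subsection{Our Contribution}

The answer is governed by an extremal problem about a single agent with additive costs. Consider a probability distribution on bundles, each of which costs at most $1$ after any one chore is removed. Collect the chores that appear with probability greater than $1/2$, and remove the cheapest. The \emph{majority constant} $\rho^*$ is the supremum of the cost that can remain. On graphs without parallel edges, possibly with self-loops, we prove the following.
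\begin{enumerate}
\item For every $\varepsilon>0$, the minimum EFX$_0$ violation and the minimum EFX$_-$ violation have deterministic polynomial-time $(\rho^*+\varepsilon)$-approximations. This holds for additive costs, monotone submodular costs with value oracles, and XOS costs with XOS oracles (Theorem~\ref{thm:alg}).
\item For both objectives, every ratio below $\rho^*$ is NP-hard to achieve, even for symmetric additive costs (Theorem~\ref{thm:hard}). For subadditive costs, every constant ratio is NP-hard to achieve (Theorem~\ref{thm:subadd}).
\item For additive costs, the minimum EF1 violation has a $2$-approximation. For $1\le\alpha<2$, it has an $\alpha$-approximation if and only if makespan minimization on unrelated machines does (Theorem~\ref{thm:ef1}).
\end{enumerate}

We do not obtain a closed form for $\rho^*$. We prove that it lies between $1+\sqrt{5/3}\approx2.291$ and $5/2$, and that it can be computed to any accuracy. The algorithm does not need to know its value.

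An approximation algorithm must return an EFX$_0$ orientation whenever one exists. So the first result extends the tractability theorem of \cite{HK}, for these cost classes, to a guarantee on every instance. The second result shows that this guarantee is the best possible.

\subsection{Related Work}

The closest work is that of Hsu and King~\cite{HK}. They also decide the existence of EF1 orientations in linear time, and prove that the EF1 and EFX$_0$ existence problems are NP-complete on multigraphs. Thus parallel edges rule out every approximation ratio for these two objectives unless $\mathrm P=\mathrm{NP}$. Sun et al.~\cite{SWL} treat EF1, proportionality and equitability in the same model. The amount of strong envy was used as a quantitative measure by Payan et al.~\cite{PSV}. We know of no earlier approximation guarantee for it in the orientation model. Minimizing the largest load, with no chore disregarded, is the graph balancing problem \cite{EKS}.

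Our methods draw on promise constraint satisfaction. The idea of rounding a fractional solution that avoids the value $1/2$ appears in \cite{AGH,BG}. We search for such a solution with update steps from the relaxation method for linear inequalities \cite{Agmon}. Brakensiek et al.~\cite{BGS} proved a dichotomy for ordered Boolean promise problems, assuming the Rich 2-to-1 Conjecture. We borrow their idea of combining a random map with a sharp threshold, as well as the greedy construction of an influential coalition from \cite{KKL}. The structure of strong envy lets us reduce from ordinary \textsc{Label-Cover}, so no conjecture is needed.

\subsection{Organization}

Section~\ref{sec:prelim} contains the definitions and the basic properties of $\rho^*$. Section~\ref{sec:ef1} deals with EF1. The algorithm for EFX is in Section~\ref{sec:alg} and the matching lower bound is in Section~\ref{sec:hard}. Section~\ref{sec:subadd} covers subadditive costs, and Section~\ref{sec:concl} concludes.

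\section{Preliminaries}\label{sec:prelim}

\subsection{The Fairest Orientation Problem}

A \emph{graph} $G=(V,E)$ has at least two vertices, no parallel edges, and at most one self-loop per vertex. Let $m=|E|$ and let $E_i$ be the set of edges incident to $i$. Each agent $i$ has a monotone cost function $c_i:2^E\to\mathbb Q_{\ge0}$ with $c_i(\emptyset)=0$ and $c_i(S)=c_i(S\cap E_i)$. Costs are \emph{symmetric} if $c_i(e)=c_j(e)$ for every edge $e=\{i,j\}$. An \emph{orientation} is a partition $\pi=(\pi_i)_{i\in V}$ of $E$ with $\pi_i\subseteq E_i$. We write $S-e$ for $S\setminus\{e\}$.

A function $c$ is \emph{subadditive} if $c(S\cup S')\le c(S)+c(S')$ for all $S,S'$. It is \emph{XOS} if every set $X$ has a \emph{supporting function}: an additive $a\ge0$ that vanishes outside $X$ and satisfies $a(X)=c(X)$ and $a(S)\le c(S)$ for all $S$. An \emph{XOS oracle} returns such a function, with rational values of polynomial length. XOS functions are subadditive. For a monotone submodular function, the marginal costs along any ordering of $X$ form a supporting function, so a value oracle provides an XOS oracle.

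\begin{definition}[Violation]
The \emph{EFX$_0$ violation} of $\pi$ is the least $T\ge0$ such that
\[c_i(\pi_i-e)\le c_i(\pi_j)+T\]
for all $i\ne j$ and all $e\in\pi_i$. For the \emph{EFX$_-$ violation}, only edges with $c_i(e)>0$ are considered. For the \emph{EF1 violation}, the inequality is required for some $e\in\pi_i$ whenever $i\neq j$ and $\pi_i\ne\emptyset$.
\end{definition}

An \emph{$\alpha$-approximation} is a deterministic polynomial-time algorithm that returns a solution whose objective value is at most $\alpha$ times the minimum.

For a monotone function $c$ and a nonempty set $S$, put
\[s_c(S)=\max_{e\in S}c(S-e),\qquad r_c(S)=\min_{e\in S}c(S-e),\]
and put $s_c(\emptyset)=r_c(\emptyset)=0$. The function $s_c$ is monotone. We abbreviate $s_{c_i}$ and $r_{c_i}$ to $s_i$ and $r_i$.

\begin{proposition}\label{prop:local}
The EFX$_0$ violation of $\pi$ is $\max_i s_i(\pi_i)$, and its EF1 violation is $\max_i r_i(\pi_i)$. For subadditive costs, its EFX$_-$ violation is $\max_i s_i(\pi_i\setminus Z_i)$, where $Z_i=\{e:c_i(e)=0\}$.
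\end{proposition}
\begin{proof}
An agent with at most one edge contributes zero to all of these quantities. Any other agent $i$ holds an edge $\{i,j\}$ with $j\ne i$. There are no parallel edges, so $c_i(\pi_j)=0$, as observed in \cite{HK}. The first two claims follow. For the third, subadditivity and monotonicity give $c_i(S)=c_i(S\setminus Z_i)$.
\end{proof}

\subsection{The Majority Constant}

Let $a\ge0$ be an additive function on a finite nonempty set $M$. Call $S\subseteq M$ \emph{admissible} if $s_a(S)\le1$.

\begin{definition}[Majority system]
A triple $(M,a,\mu)$ is a \emph{majority system} if $\mu$ is a probability distribution on admissible sets and $\Pr_{S\sim\mu}[e\in S]>1/2$ for every $e\in M$. Its \emph{value} is $s_a(M)$. The \emph{majority constant} $\rho^*$ is the supremum of the values of all majority systems.
\end{definition}

Lowering the cost of a cheapest element $d$ to zero does not change $s_a$ on any set. We call the resulting system \emph{normalized}. Its value is $a(M)$, and every admissible set containing $d$ costs at most $1$. Every element lies in some admissible set together with $d$, so every element costs at most $1$.

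We may instead make all costs positive and rational, with an arbitrarily small change in value, by scaling them down slightly and then perturbing them upward.

\begin{lemma}\label{lem:split}
The following hold for every majority system $(M,a,\mu)$.
\begin{enumerate}
\item $M$ can be partitioned into two admissible sets $P$ and $Q$.
\item $s_a(M)\le5/2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Normalize the system. Let $P$ be an admissible set of maximum cost, let $Q=M\setminus P$, and draw $S$ from $\mu$.

(1): With probability greater than $1/2$ we have $d\in S$, and then $a(S)\le\min\{1,a(P)\}$. Always $a(S)\le a(P)$. Hence
\[a(M)/2\le\mathbb E[a(S)]\le(1+a(P))/2.\]
So $a(Q)\le1$, and $Q$ is admissible.

(2): Suppose $a(M)>5/2$. Then $a(P)>3/2$. Call an element \emph{large} if it costs more than $1/2$. The set $P$ has at least two elements, and admissibility forces all of them to be large. An admissible set with two large elements contains nothing else. Since $\Pr[d\in S]>1/2$, the expected number of large elements in $S$ is less than $3/2$. Thus $M$ has exactly two large elements $x,y$, and $P=\{x,y\}$.

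Let $R=a(Q)$. The numbers $a(x)+R-1$ and $a(y)+R-1$ are positive, and their sum exceeds $R+1/2$. So we can choose
\[0\le w_x\le a(x)+R-1,\qquad 0\le w_y\le a(y)+R-1,\qquad w_x+w_y=R+1/2.\]
Put $w_d=1/2$, and $w_z=a(z)$ for $z\in Q-d$. Then $w(P)=w(Q)=w(M)/2$.

An admissible set $X$ with no large element lies in $Q$, and one with two large elements equals $P$. Suppose $X$ has exactly one, say $x$. If $X\cap Q\ne\emptyset$, remove one element of $X\cap Q$, choosing $d$ if possible. It has weight at most $1/2$, and the rest of $X\cap Q$ has weight at most $1-a(x)$. So whether or not $X\cap Q$ is empty,
\[w(X)\le w_x+3/2-a(x)\le R+1/2.\]
Every admissible set therefore has weight at most $w(M)/2$. This contradicts $\mathbb E[w(S)]>w(M)/2$.
\end{proof}

\begin{proposition}\label{prop:rho}
We have $1+\sqrt{5/3}\le\rho^*\le5/2$. Moreover, $\rho^*$ can be computed to any prescribed accuracy.
\end{proposition}
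\begin{proof}
The upper bound is Lemma~\ref{lem:split}(2). Two elements of cost $1$ show that $\rho^*\ge1$.

For the lower bound, take a normalized system $(M',a',\mu')$ of value $v\ge1$. Put $u=1/(2+6v)$ and $q=vu$, so that $u\le q$ and $3q+u=1/2$. Multiply the costs in $M'$ by $u$. Add elements $A_1,A_2,A_3$ of cost $1/2$, an element $B$ of cost $q+u$, and elements $C_1,C_2,C_3$ of cost $q$. With $k,l$ uniform in $\{1,2,3\}$ and $S'\sim\mu'$, consider the following distribution.
\[
\begin{array}{ll}
\text{set}&\text{probability}\\\hline
\{A_1,A_2,A_3\}&1/4\\
\{A_k,B,C_1,C_2,C_3\}&1/8\\
\{A_k,B,C_l\}\cup M'&3/8\\
\{A_k,C_1,C_2,C_3\}\cup S'&1/4
\end{array}
\]
The first three sets have $s_a=1$. Elements of $M'$ now cost at most $u\le q$, so the last has $s_a\le1/2+3q+u=1$.

Each new element appears with probability exactly $1/2$, and each element of $M'$ with probability greater than $3/8+1/8$. If we instead use only the first two rows, with probabilities $1/3$ and $2/3$, each new element appears with probability at least $5/9$. Mixing in a small amount of this second distribution gives a majority system. Its value is $3/2+5q+u=2+v/(1+3v)$. Taking the supremum over $v$ gives
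\[\rho^*\ge2+\frac{\rho^*}{1+3\rho^*}.\]
Equivalently $3(\rho^*)^2-6\rho^*-2\ge0$, so $\rho^*\ge1+\sqrt{5/3}$.

For the last claim, fix $\varepsilon\in(0,1)$ and a system of value $v\ge1$ with positive costs. Its total cost is at most $7/2$. Suppose the elements of cost at most $\varepsilon$ have total cost $\tau>0$. Replace them by $k=\lceil\tau/\varepsilon\rceil$ elements of cost $\varepsilon$. A sampled set in which they contributed $t$ receives $\lceil kt/\tau\rceil$ uniformly random new elements instead. All marginals still exceed $1/2$. A sampled set that changes had total cost at most $1+\varepsilon$, and now has total cost at most $1+3\varepsilon$. After rescaling, we have a system with $O(1/\varepsilon)$ elements and value at least $(v-\varepsilon)/(1+3\varepsilon)$. If $\tau=0$, the original system is already that small. Finally, the best value on a set of given size is the maximum of finitely many linear programs, one for each choice of $d$ and of a support that permits marginals above $1/2$.
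\end{proof}

\subsection{Related Problems and Known Results}

\begin{definition}[\textsc{Makespan}]
Job $j$ takes time $p_{ij}\in\mathbb Z_{\ge0}\cup\{\infty\}$ on machine $i$. The task is to assign every job to a machine so that the largest total time on a machine is minimized.
\end{definition}

\begin{fact}[\cite{ST}]\label{fact:st}
Let $x$ be a fractional assignment with loads at most $T$ that only uses pairs with $p_{ij}\le T$. In polynomial time, it can be rounded to an assignment with loads at most $2T$ that gives each machine $i$ at most $\lceil\sum_jx_{ij}\rceil$ jobs.
\end{fact}

\begin{definition}[\textsc{Label-Cover}]
An instance consists of a bipartite graph with parts $U$ and $W$, a label set $L$, and a map $\psi_{uv}:L\to L$ for each edge $uv$ with $u\in U$ and $v\in W$. A labelling $\ell:U\cup W\to L$ \emph{satisfies} $uv$ if $\psi_{uv}(\ell(u))=\ell(v)$.
\end{definition}

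\begin{fact}[\cite{ALMSS,Raz}]\label{fact:lc}
For every $\delta>0$ there is a finite $L$ for which it is NP-hard to distinguish instances in which some labelling satisfies all edges from those in which no labelling satisfies more than a $\delta$ fraction.
\end{fact}

Let $R_p$ be the random subset of $L$ that contains each label independently with probability $p$. For an upward closed family $\mathcal A\subseteq2^L$, the \emph{influence} of $j$ at $p$ is the probability that $R_p\cup\{j\}\in\mathcal A$ and $R_p-j\notin\mathcal A$. We use the following form of Russo's approximate zero-one law.

\begin{fact}[\cite{Tal}]\label{fact:tal}
For all $C,\beta>0$ there is $\tau>0$, independent of $L$, with the following property. Let $\mathcal A$ be upward closed and let $F(p)=\Pr[R_p\in\mathcal A]$. If $1/32\le p\le31/32$, $\beta\le F(p)\le1-\beta$ and $F'(p)\le C$, then some label has influence at least $\tau$ at $p$.
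\end{fact}

\section{Nearly EF1 Orientations of Graphs}\label{sec:ef1}

Although each chore has at most two possible owners, minimizing the EF1 violation captures scheduling with arbitrarily many machines per job.

\begin{theorem}\label{thm:ef1}
For graphs with additive costs, the minimum EF1 violation has a $2$-approximation. For each fixed $1\le\alpha<2$, it has an $\alpha$-approximation if and only if \textsc{Makespan} does.
\end{theorem}
\begin{proof}
Scale all costs to integers. By binary search, it suffices in either problem to do the following for a given integer $T$: find a solution of value at most $\alpha T$ whenever one of value at most $T$ exists. For $T=0$, this is trivial for \textsc{Makespan} and is done in \cite{HK} for EF1. Let $T>0$.

Given a graph, create two machines $i,i'$ for each agent and a job for each edge. A job $e\in E_i$ takes time $c_i(e)$ on $i$ and time $T$ on $i'$. All other times are infinite. An orientation of violation at most $T$ gives a schedule of makespan at most $T$, by placing a costliest edge of $\pi_i$ on $i'$ and the rest on $i$. Conversely, in a schedule of makespan at most $\alpha T<2T$, each machine $i'$ has at most one job. Giving agent $i$ the jobs of both $i$ and $i'$ then yields $r_i(\pi_i)\le\alpha T$. The rounding in Fact~\ref{fact:st} also places at most one job on $i'$, which gives the $2$-approximation.

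Now take a \textsc{Makespan} instance with $k\ge2$ machines, and truncate all times at $2T$. Create a vertex for each machine, with a self-loop of cost $2T$. For each job $j$, create a path $g_{1j},\dots,g_{kj}$ with a self-loop at both ends, and join $g_{ij}$ to machine $i$ by an edge that costs $p_{ij}$ to the machine. Each $g_{ij}$ has three incident edges, and each of them costs $T$ to $g_{ij}$.

Suppose a schedule has makespan at most $T$. If it puts $j$ on $i$, orient the path of $j$ toward $g_{ij}$ and give the edge $\{g_{ij},i\}$ to $i$. Every other vertex of the path keeps its edge to a machine. Each path vertex receives two edges, so the violation is at most $T$.

Conversely, suppose an orientation has violation at most $\alpha T<2T$. Then no path vertex receives three edges. The path of $j$ meets $2k+1$ edges, so one of them goes to a machine, and we assign $j$ to that machine. The self-loop is a costliest edge of machine $i$, so its load is at most $r_i(\pi_i)\le\alpha T$. In particular, no truncated time is used.
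\end{proof}

Consequently, ratios below $3/2$ are NP-hard to achieve \cite{LST}. By a theorem of Azar et al.~\cite{APV}, no fixed ratio below $2$ is achievable unless \textsc{3SAT} on $n$ variables can be solved in time $2^{O(n^{1-\delta})}$ for some $\delta>0$.

\section{Nearly EFX Orientations of Graphs}\label{sec:alg}

Throughout this section, costs are given by XOS oracles and $\varepsilon\in(0,1/2)$ is rational. The algorithm has two nested routines. The inner one examines a bundle, and either finds it acceptable or produces a linear inequality satisfied by every orientation that meets the target. The outer one uses these inequalities to correct a collection of fractional orientations. We begin with the inner routine.

\subsection{\textsc{FindCertificate} (Algorithm~\ref{alg:cert})}

\begin{algorithm}[ht]
\caption{$\textsc{FindCertificate}(i,B,T)$}\label{alg:cert}
\textbf{Input:} An agent $i$, a bundle $B\subseteq E_i$ and a target $T\ge0$.\\
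\textbf{Output:} A probability vector $w$ on $B$, or \texttt{false}.
\begin{algorithmic}[1]
\If{$s_i(B)=0$} \Return \texttt{false}\EndIf
\State choose $d\in B$ with $c_i(B-d)=s_i(B)$
\State $a\gets$ a supporting function of $c_i$ for $B-d$
\State round each $a(e)$ down to a multiple of $\varepsilon s_i(B)/m$
\State $\mathcal S\gets\{S\subseteq B:s_a(S)\le T\}$ \Comment{represented implicitly}
\State find a probability vector $w$ on $B$ minimizing $\max_{S\in\mathcal S}w(S)$\label{line:lp}
\If{the minimum is at most $1/2$} \Return $w$\EndIf
\State \Return \texttt{false}
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:cert}
\textsc{FindCertificate} has the following properties.
\begin{enumerate}
\item If it returns $w$, then $w(S\cap B)\le1/2$ for every $S$ with $s_i(S)\le T$.
\item If it returns \textup{\texttt{false}}, then $s_i(B)\le\rho^*T/(1-\varepsilon)$.
\item It runs in time polynomial in the input size and $1/\varepsilon$.
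\end{enumerate}
\end{lemma}
\begin{proof}
Below, $a$ denotes the rounded function.

(1): Since $a\le c_i$, we have $s_a(S\cap B)\le s_i(S\cap B)\le T$. So $S\cap B\in\mathcal S$.

(2): We may assume $s_i(B)>0$. By the minimax theorem, there is a distribution $\mu$ on $\mathcal S$ under which every element of $B$ appears with probability greater than $1/2$. For every $T'>T$, the triple $(B,a/T',\mu)$ is a majority system. Hence $s_a(B)\le\rho^*T$. On the other hand, $s_a(B)\ge a(B-d)\ge(1-\varepsilon)s_i(B)$.

(3): Line~\ref{line:lp} is a linear program whose separation problem is to maximize $w(S)$ over $\mathcal S$. Guess a cheapest element $e$ of $S$. What remains is a knapsack problem with capacity $T$ on the other elements of cost at least $a(e)$. In units of $\varepsilon s_i(B)/m$, the sizes are integers with sum at most $m/\varepsilon$, so dynamic programming solves it exactly. The ellipsoid method \cite{GLS} then solves the linear program in polynomial time.
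\end{proof}

\subsection{\textsc{OrientWithin} (Algorithm~\ref{alg:orient})}

An \emph{incidence} is a pair $(i,e)$ with $e\in E_i$. For an edge $e=\{i,j\}$ with $i\ne j$, fix signs $\sigma_{i,e}=-\sigma_{j,e}\in\{\pm1\}$. For a self-loop, put $\sigma_{i,e}=1$. Define the boxes
\[\mathcal B=\{z\in[-1,1]^E:z_e=1\text{ for every self-loop }e\},\qquad
\mathcal B_{i,e}=\{z\in\mathcal B:\sigma_{i,e}z_e=1\}.\]
A vector $y$ that has no zero coordinate and is positive on self-loops defines an orientation, in which $i$ receives $e$ if $\sigma_{i,e}y_e>0$. Every orientation arises from a unique $\pm1$ vector in $\mathcal B$.

We keep one vector $z^{i,e}\in\mathcal B_{i,e}$ per incidence. It is our current guess for a good orientation under the hypothesis that $i$ receives $e$. The next lemma combines such guesses into a weighted vote in which no edge is close to a tie.

\begin{lemma}\label{lem:combine}
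Suppose that for each $f\in E$ we have a rational vector $z^f\in[-1,1]^E$ with $|z^f_f|=1$. In polynomial time, one can find integers $0\le t_f<2m$ such that $y=\sum_ft_fz^f$ satisfies $|y_e|\ge1/4$ for every $e$.
\end{lemma}
\begin{proof}
Round all entries to the nearest multiple of $1/(8m^2)$. This preserves the entries $z^f_f$, and the corresponding sum $\hat y$ differs from $y$ by at most $1/4$ in each coordinate.

Choose the $t_f$ independently and uniformly. When the others are fixed, at most one value of $t_e$ gives $|\hat y_e|<1/2$. So the expected number of coordinates with $|\hat y_e|<1/2$ is at most $1/2$. Fix the $t_f$ one at a time without increasing this conditional expectation. At the end there is no such coordinate. The conditional expectations can be computed by dynamic programming, because all partial sums are multiples of $1/(8m^2)$ of absolute value at most $2m^2$.
\end{proof}

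Put $\eta=1/(8m^2)$. An incidence is \emph{alive} if its vector has been updated at most $m/\eta^2$ times. Projections below are Euclidean, so projecting onto a box just clips each coordinate.

\begin{algorithm}[ht]
\caption{$\textsc{OrientWithin}(G,c,(T_i)_{i\in V})$}\label{alg:orient}
\textbf{Input:} An instance and a target $T_i\ge0$ for each agent.\\
\textbf{Output:} An orientation, or \texttt{false}.
\begin{algorithmic}[1]
\State $z^{i,e}\gets$ the projection of $0$ onto $\mathcal B_{i,e}$, for each incidence $(i,e)$
\While{every edge $f$ has an alive incidence $(i_f,f)$}
\State $y\gets$ the vector given by Lemma~\ref{lem:combine} for $(z^{i_f,f})_{f\in E}$
\State $\pi\gets$ the orientation defined by $y$
\State call $\textsc{FindCertificate}(i,\pi_i,T_i)$ for every agent $i$
\If{all calls return \texttt{false}} \Return $\pi$\EndIf
\State choose an agent $i$ whose call returned a vector $w$
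\State $g_e\gets\sigma_{i,e}w_e$ for $e\in\pi_i$, and $g_e\gets0$ otherwise
\State choose $f$ with $\langle g,z^{i_f,f}\rangle\ge\eta$\label{line:choose}
\State update $z^{i_f,f}$ to the projection of $z^{i_f,f}-\eta g$ onto $\mathcal B_{i_f,f}$
\EndWhile
\State \Return \texttt{false}
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:orient}
\textsc{OrientWithin} has the following properties.
\begin{enumerate}
\item It is well defined and runs in time polynomial in the input size and $1/\varepsilon$.
\item If it returns $\pi$, then $s_i(\pi_i)\le\rho^*T_i/(1-\varepsilon)$ for every $i$.
\item If some orientation $\pi^*$ has $s_i(\pi^*_i)\le T_i$ for every $i$, then it does not return \textup{\texttt{false}}.
\end{enumerate}
\end{lemma}
\begin{proof}
(1): The vector $y$ has no zero coordinate, and on a self-loop it equals $\sum_ft_f\ge0$. So it defines an orientation. Moreover,
\[\sum_ft_f\langle g,z^{i_f,f}\rangle=\langle g,y\rangle=\sum_{e\in\pi_i}w_e|y_e|\ge1/4.\]
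The $t_f$ are nonnegative with sum at most $2m^2$, so the edge on Line~\ref{line:choose} exists.

There are at most $2m(m/\eta^2+1)$ updates. Each coordinate of a stored vector is $0$ or $\pm1$ plus a sum of polynomially many numbers $-\eta g_e$. The length of each $g_e$ is polynomial in the input size, so all numbers have polynomial length.

(2): This is Lemma~\ref{lem:cert}(2).

(3): Let $z^*$ be the $\pm1$ vector of $\pi^*$. By Lemma~\ref{lem:cert}(1), every vector $g$ used by the algorithm satisfies
\[\langle g,z^*\rangle=w(\pi_i\cap\pi_i^*)-w(\pi_i\setminus\pi_i^*)\le0.\]
Also $\|g\|\le1$. Fix an incidence $(j,f)$ with $f\in\pi^*_j$, so that $z^*\in\mathcal B_{j,f}$. Suppose its vector is updated from $z$ to $z'$. Projecting onto $\mathcal B_{j,f}$ does not increase the distance to $z^*$, and hence
\[\|z'-z^*\|^2\le\|z-z^*\|^2-2\eta\langle g,z-z^*\rangle+\eta^2\le\|z-z^*\|^2-\eta^2.\]
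Initially the squared distance is at most $m$. So $(j,f)$ is updated at most $m/\eta^2$ times and stays alive. Every edge has such an incidence.
\end{proof}

\begin{theorem}\label{thm:alg}
For every $\varepsilon'>0$, the minimum EFX$_0$ violation and the minimum EFX$_-$ violation have $(\rho^*+\varepsilon')$-approximations on graphs whose costs are given by XOS oracles. In particular, this holds for additive costs and for monotone submodular costs given by value oracles.
\end{theorem}
\begin{proof}
Let $\mathrm{OPT}$ be the minimum EFX$_0$ violation, which is $\min_\pi\max_is_i(\pi_i)$ by Proposition~\ref{prop:local}. Run \textsc{OrientWithin} with all targets equal to $0$. If it returns an orientation, that orientation has violation $0$.

Otherwise $\mathrm{OPT}>0$. By subadditivity, a set of positive cost contains an edge of positive cost. So $\mathrm{OPT}\ge c_{\min}$, the least positive value of any $c_i(e)$. Run \textsc{OrientWithin} with the common target $T=c_{\min}(1+\varepsilon)^k$ for $k=0,1,2,\dots$, until it returns an orientation. By Lemma~\ref{lem:orient}(3), this happens with $T\le(1+\varepsilon)\mathrm{OPT}$, and thus after polynomially many calls. The violation is at most $\rho^*\frac{1+\varepsilon}{1-\varepsilon}\mathrm{OPT}$, which suffices when $\varepsilon$ is small.

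For EFX$_-$, give every edge that has zero cost to one of its endpoints to such an endpoint. By Proposition~\ref{prop:local}, making this change in any orientation does not increase its EFX$_-$ violation. After the change, that violation equals the EFX$_0$ violation on the remaining edges, to which we apply the algorithm above.
\end{proof}

Lemma~\ref{lem:orient} itself remains valid on multigraphs. For additive costs, taking $T_i$ to be the proportional share of $i$ makes the condition $s_i(\pi_i)\le T_i$ the PROPX criterion, for which existence is NP-complete \cite{SWL}. Whenever a PROPX orientation exists, we can therefore find one that meets the criterion within a factor of $\rho^*+\varepsilon'$.

\section{Hardness of Nearly EFX Orientations}\label{sec:hard}

We now turn any majority system of value greater than $\rho$ into a proof that the ratio $\rho$ is NP-hard to achieve. We first express Boolean constraints by graphs, then prove a lemma on set families, and finally give the reduction from \textsc{Label-Cover}.

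\subsection{From Constraints to Graphs}

A \emph{constraint} $C$ on a set of Boolean variables consists of a finite index set $I_C$, a literal $\lambda_k$ for each $k\in I_C$, and a monotone cost function $c_C$ on $I_C$ that is positive on singletons. Literals may repeat. The \emph{value} of a truth assignment for a system of constraints is
\[\max_C\ s_{c_C}(\{k\in I_C:\lambda_k\text{ is true}\}).\]

\begin{lemma}\label{lem:graph}
Let $\rho\ge1$ be rational. Given a system of constraints, one can construct in polynomial time a graph without self-loops such that the following hold.
\begin{enumerate}
\item Every edge has the same positive cost to both endpoints, and every cost function is additive or is one of the $c_C$.
\item If some assignment has value at most $1$, then some orientation has EFX$_0$ violation at most $1$.
\item If some orientation has EFX$_0$ violation at most $\rho$, then some assignment has value at most $\rho$.
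\end{enumerate}
\end{lemma}
\begin{proof}
(1): A \emph{heavy} edge costs $\rho+1$, and a \emph{light} edge costs $1/\sum_C|I_C|$. For each variable $x$, join two vertices $v_x,v_{\neg x}$ by a heavy edge. For each constraint $C$, create a vertex $v_C$. For each $k\in I_C$, join $v_{\lambda_k}$ to $v_C$ by a path with two new internal vertices. Starting at $v_{\lambda_k}$, its edges are a light edge, a heavy edge, and an edge of cost $c_C(k)$. Identify the last edge with $k$ and give $v_C$ the cost function $c_C$. All other vertices are additive.

(2): Give the heavy edge of each variable to its true literal. Orient the paths of true literals toward their constraints, and the paths of false literals away from them. Then $v_C$ receives exactly its true indices. A false literal receives light edges of total cost at most $1$. Every other vertex receives one edge.

(3): A vertex that receives a heavy edge can receive nothing else. Declare a literal true if its vertex receives the heavy edge of its variable. On each path of a true literal, the light edge must point toward the constraint. This forces the heavy edge to do so, and then the last edge. So $v_C$ receives all of its true indices, and the claim follows from the monotonicity of $s_{c_C}$.
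\end{proof}

\subsection{A Small Influential Set}

Fix a majority system $(M,a,\mu)$. A \emph{voting family} on $L$ is an upward closed family $\mathcal F\subseteq2^L$ that contains exactly one of $X$ and $L\setminus X$ for every $X$. For a map $\varphi$ from $L$ to the admissible subsets of $M$, write
\[X^\varphi_e=\{j\in L:e\in\varphi(j)\}\qquad(e\in M).\]
We call $\mathcal F$ \emph{safe} if there is no such map with $X_e^\varphi\in\mathcal F$ for all $e\in M$.

\begin{lemma}\label{lem:junta}
There is a number $K$, depending only on $(M,a,\mu)$, such that every safe voting family $\mathcal F$ on any finite set $L$ has a set $J\subseteq L$ with
\[|J|\le K\qquad\text{and}\qquad\Pr[J\cup R_{1/16}\in\mathcal F]\ge1/2.\]
\end{lemma}
\begin{proof}
Choose $\gamma\in(0,1/2]$ such that every marginal of $\mu$ is at least $1/2+\gamma$. Put
\[\Delta=\gamma/16,\qquad\beta=1/(2|M|),\qquad C=2/\Delta.\]
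Let $\tau$ be given by Fact~\ref{fact:tal}, and put $h=\min\{\Delta/2,\tau/(6C)\}$. For $J\subseteq L$, define $F_J(p)=\Pr[J\cup R_p\in\mathcal F]$. This is a polynomial in $p$, and it is nondecreasing in both $p$ and $J$.

\emph{Step 1: no $F_J$ has a sharp threshold.} We claim that for every $J$ and every $\theta\in[1/16,1/2]$,
\begin{equation}\label{eq:coarse}
F_J(\theta-\Delta)\ge\beta\qquad\text{or}\qquad F_J(\theta+\Delta)\le1-\beta.
\end{equation}
Suppose both inequalities fail. Partition $M$ into admissible sets $P,Q$ using Lemma~\ref{lem:split}(1). Set $\varphi(j)=P$ for $j\in J$. Independently for each $j\notin J$, let $\varphi(j)$ be
\begin{itemize}
\item a sample from $\mu$, with probability $1/8$;
\item the set $P$, with probability $\theta-1/16$; and
\item the set $Q$, with probability $15/16-\theta$.
\end{itemize}
If $e\in P$, then $X_e^\varphi$ is distributed as $J\cup R_p$ for some $p\ge\theta+\gamma/8$. So $X^\varphi_e\notin\mathcal F$ with probability less than $\beta$.

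If $e\in Q$, then $L\setminus X_e^\varphi$ is distributed as $J\cup R_p$ for some $p\le\theta-\gamma/8$. This complement lies in $\mathcal F$ with probability less than $\beta$, so again $X^\varphi_e\notin\mathcal F$ with probability less than $\beta$.

By the union bound, some $\varphi$ has $X_e^\varphi\in\mathcal F$ for all $e$. This contradicts safety and proves \eqref{eq:coarse}.

\emph{Step 2: enlarging $J$.} Suppose $F_J(1/16)<1/2$. We find a label $j$ with
\begin{equation}\label{eq:gain}
\int_0^1F_{J\cup\{j\}}(p)\,dp\ge\int_0^1F_J(p)\,dp+h\tau/6.
\end{equation}
Since $F_J(1/2)\ge F_\emptyset(1/2)=1/2$, there is $\theta\in[1/16,1/2]$ with $F_J(\theta)=1/2$. By \eqref{eq:coarse}, we have $\beta\le F_J\le1-\beta$ throughout $[\theta-\Delta,\theta]$ or throughout $[\theta,\theta+\Delta]$. Call this interval $[b,b+\Delta]$. It lies in $[1/32,17/32]$.

Let $p$ maximize $F_J(p)-Cp$ on this interval. Then $C(p-b)\le F_J(p)-F_J(b)\le1$, so $p\le b+\Delta/2$. By the choice of $p$,
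\[F_J(p')\le F_J(p)+C(p'-p)\qquad\text{for }p\le p'\le p+\Delta/2.\]
In particular $F_J'(p)\le C$. Apply Fact~\ref{fact:tal} to the family $\{X:J\cup X\in\mathcal F\}$. It gives a label $j$ of influence at least $\tau$ at $p$, and so
\[F_{J\cup\{j\}}(p)\ge F_J(p)+(1-p)\tau\ge F_J(p)+\tau/3.\]
For $p'\in[p,p+h]$ it follows that
\[F_{J\cup\{j\}}(p')\ge F_J(p)+\tau/3\ge F_J(p')+\tau/6.\]
Elsewhere $F_{J\cup\{j\}}\ge F_J$, so \eqref{eq:gain} holds.

Start with $J=\emptyset$ and repeat Step 2 as long as it applies. The integral lies in $[0,1]$, so the process stops after at most $K=6/(h\tau)$ steps.
\end{proof}

\subsection{The Reduction}

\begin{theorem}\label{thm:hard}
For every $1\le\rho<\rho^*$, it is NP-hard to distinguish graphs whose minimum EFX$_0$ violation is at most $1$ from those in which it exceeds $\rho$. This holds even without self-loops and with additive, symmetric costs that are positive on incident edges. The same is true for EFX$_-$.
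\end{theorem}
\begin{proof}
The two violations coincide when all incident edges have positive cost, so we consider EFX$_0$. By increasing $\rho$, we may assume that it is rational. Fix a majority system $(M,a,\mu)$ with positive rational costs and $s_a(M)>\rho$. Take $K$ from Lemma~\ref{lem:junta}, and take $L$ from Fact~\ref{fact:lc} with $\delta<1/(16K)$.

Call a distribution on subsets of $L$ \emph{sparse} if each label appears with probability at most $1/4$. For each family of subsets of $L$ that supports a sparse distribution, fix such a distribution with rational probabilities. Let $N\ge4$ be a common denominator of all these probabilities. It depends only on $L$.

\emph{Construction.} Take a \textsc{Label-Cover} instance. For each vertex $u\in U\cup W$ and each complementary pair $\{X,L\setminus X\}$, create a variable whose two literals are named $x_{u,X}$ and $x_{u,L\setminus X}$. We use three types of additive constraints.
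\begin{itemize}
\item (type 1) Constraints with two literals, each of cost $\rho+1$. There is one on $x_{u,X},x_{u,Y}$ for each vertex $u$ and all disjoint $X,Y$. There is also one on $x_{u,X},x_{v,Y}$ for each edge $uv$ and all $X,Y$ with $\psi_{uv}(X)\cap Y=\emptyset$.
\item (type 2) For each vertex $u$ and each list $X_1,\dots,X_N$ in which every label occurs at most $N/4$ times, a constraint on $x_{u,X_1},\dots,x_{u,X_N}$, each of cost $4/N$.
\item (type 3) For each vertex $u$ and each map $\varphi$ from $L$ to the admissible subsets of $M$, a constraint with index set $M$ and cost function $a$, in which $e$ has the literal $x_{u,X_e^\varphi}$.
\end{itemize}
As $M$, $L$ and $N$ are fixed, the system has polynomial size. By Lemma~\ref{lem:graph} and Fact~\ref{fact:lc}, it suffices to prove the following two implications.

\emph{Completeness.} Suppose $\ell$ satisfies all edges. Make $x_{u,X}$ true exactly when $\ell(u)\in X$. A type 1 constraint has at most one true index. The true indices of a type 2 constraint cost at most $1$ in total. Those of a type 3 constraint form the admissible set $\varphi(\ell(u))$. So the assignment has value at most $1$.

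\emph{Soundness.} Suppose an assignment has value at most $\rho$. We find a labelling that satisfies more than a $\delta$ fraction of the edges. No constraint has all of its literals true, since the three types would then contribute $\rho+1$, $4-4/N\ge3$ and $s_a(M)$, respectively, and each of these exceeds $\rho$.

Let $\mathcal F_u=\{X:x_{u,X}\text{ is true}\}$. If $X\in\mathcal F_u$ and $X\subseteq Y$, then type 1 gives $L\setminus Y\notin\mathcal F_u$, so $Y\in\mathcal F_u$. Thus $\mathcal F_u$ is a voting family. By type 3 it is safe. Let $J_u$ be the set given by Lemma~\ref{lem:junta}.

By type 2 and the choice of $N$, the family $\mathcal F_u$ supports no sparse distribution. The minimax theorem therefore gives a probability distribution $\nu_u$ on $L$ with $\nu_u(X)\ge1/4$ for all $X\in\mathcal F_u$.

Fix an edge $uv$, and define the distribution $\nu(Y)=\nu_u(\psi_{uv}^{-1}(Y))$. If $Y\in\mathcal F_v$, then type 1 gives $\psi_{uv}^{-1}(L\setminus Y)\notin\mathcal F_u$. Hence $\psi_{uv}^{-1}(Y)\in\mathcal F_u$, and $\nu(Y)\ge1/4$.

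By Markov's inequality, $\nu(R_{1/16})>3/16$ with probability at most $1/3$. On the other hand, $J_v\cup R_{1/16}\in\mathcal F_v$ with probability at least $1/2$. So there is a set $R$ with $\nu(R)\le3/16$ and $J_v\cup R\in\mathcal F_v$. It follows that
\[\nu(J_v)\ge1/4-3/16=1/16.\]

Independently label each $u\in U$ according to $\nu_u$, and each non-isolated $v\in W$ by a uniformly random element of $J_v$. Every edge is satisfied with probability at least $1/(16K)>\delta$, as required.
\end{proof}

\section{On the Subadditive Case}\label{sec:subadd}

The algorithm of \cite{HK} applies to monotone subadditive costs, so for them one can still test whether the minimum violation is zero. Nevertheless, Theorem~\ref{thm:alg} does not extend to this class, even with a larger constant.

\begin{theorem}\label{thm:subadd}
For every constant $\rho\ge1$, it is NP-hard to approximate the minimum EFX$_0$ or EFX$_-$ violation within $\rho$ on graphs with monotone subadditive costs. This holds even if every non-additive agent has degree bounded in terms of $\rho$ and a cost function given as a table.
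\end{theorem}
\begin{proof}
We may assume $\rho$ is an integer. Use Fact~\ref{fact:lc} with $\delta<(\rho+1)^{-2}$, and keep the variables and type 1 constraints from the proof of Theorem~\ref{thm:hard}. For each vertex $u$, add a constraint indexed by the nonempty sets $X\subseteq L$, with literals $x_{u,X}$. The cost of a collection of indices is the least size of a set of labels that meets all of them. This function is monotone and subadditive, and it equals $1$ on singletons.

A labelling $\ell$ that satisfies all edges again gives an assignment of value at most $1$, because $\ell(u)$ lies in every true index at $u$.

Conversely, suppose an assignment has value at most $\rho$, and define the voting families $\mathcal F_u$ as before. By subadditivity, $\mathcal F_u$ has cost at most $\rho+1$. So some set $J_u$ of at most $\rho+1$ labels meets all of its members. Then $L\setminus J_u\notin\mathcal F_u$, and hence $J_u\in\mathcal F_u$. By type 1, $\psi_{uv}(J_u)\cap J_v\ne\emptyset$ for every edge $uv$. Choosing each label independently and uniformly from $J_u$ satisfies each edge with probability at least $(\rho+1)^{-2}>\delta$. Lemma~\ref{lem:graph} completes the proof.
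\end{proof}

\section{Conclusion}\label{sec:concl}

On graphs of chores without parallel edges, the approximation threshold for minimizing the largest strong envy is the majority constant $\rho^*$. It is the same for additive, monotone submodular and XOS costs, while for subadditive costs no constant ratio is possible unless $\mathrm P=\mathrm{NP}$. The exact value of $\rho^*$ in the interval $[1+\sqrt{5/3},\,5/2]$ remains open. It is now a purely combinatorial question about a single additive cost function.

\end{document}
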